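# When Greedy Selection Approximates the Mode of a DPP Within $C^k$

Claude

*Autonomous unpublished manuscript*

## Abstract

Batch active learning with Determinantal Point Processes (DPPs) looks for $k$ samples whose kernel determinant is large. Convex relaxation comes within a factor $e^k$ of the optimum. The greedy algorithm used in practice can lose $k^{\Theta(k)}$ on general kernels. We prove guarantees of the form $C^k$ for greedy in four geometric settings.

1. For the Gaussian kernel on $[-1,1]^d$ with bandwidth $\sigma\ge k^{-1/(4d)}$, and for any pool and scores, greedy is within $(C_dD)^k$ of every batch that has at most $D$ points in each cell of a grid with $\Theta_d(k)$ cells. Hence it is within $C^k$ of the mode when $d$ is fixed, the pool is dense and the scores have bounded ratio.
2. For the Gaussian kernel on the line, at any bandwidth, the worst-case ratio is exactly $4^{k-1}$.
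3. For weighted Vandermonde determinants on any subset of the plane, greedy (Leja) points are within $C^k$ of optimal (Fekete) points, with $C$ absolute. This covers the complex Gaussian kernel on pools of diameter $O(\sigma)$.
4. For the kernels $\exp(-(|x-y|/\sigma)^\beta)$ on $\mathbb R^d$ with $0<\beta<2$, the ratio is at most $C_{d,\beta}^k$.

The unrestricted case of the real Gaussian kernel in dimension $d\ge2$ remains open.

## 1 Introduction

A batch of samples sent for labeling should be informative and should not be redundant. Bıyık, Wang, Anari and Sadigh [1] express both requirements through one determinant. They multiply a Gaussian similarity kernel by uncertainty scores and query an approximate mode of the resulting DPP.

Their theory and their experiments concern different algorithms. They prove an $e^k$ guarantee for maximum coordinate rounding, which matches Nikolov's ratio [2] but solves a convex program for each selected sample. Their learning experiments approximate the mode with the much cheaper greedy algorithm, and it performs well. The known ratio for greedy is $(k!)^2$ [3], later improved to $(1+\sqrt k)^{2k}$ [4], and an exponent of order $k\log k$ is unavoidable for general kernels. The kernels of [1], however, come from points in Euclidean space. This suggests the following question.

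> **Problem Definition**: The similarities are given by a kernel on $\mathbb R^d$, and the scores are chosen by an adversary. When is the greedy batch within a factor $C^k$ of the mode, with $C$ independent of the batch size and the pool size?

The question contains a classical one. As the bandwidth grows, Gaussian determinants on the line become squared Vandermonde determinants [5]. The mode becomes a set of weighted Fekete points, and greedy produces weighted Leja points [6]. On a general planar set, the classical bound on the ratio of their Vandermonde determinants is $k!$.

Much more is known for special sets. The unweighted circle started from one point can be analyzed exactly [7], and greedy energies on spheres are studied in [8, 9]. Lebesgue constants of Leja points are bounded in [10, 11]. We know of no earlier $C^k$ bound for arbitrary sets and weights, even on the line.

The existing analyses of greedy [3, 4] use only linear algebra. We also use the geometry, which allows a greedy point to be charged to a few nearby points of the competing batch instead of all $k$ of them. Our contributions are as follows.

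- For the Gaussian kernel on a cube with $\sigma\ge k^{-1/(4d)}$, we bound the loss per sample by $C_d$ times the crowding of the competing batch (Theorem 1). For dense pools and scores of bounded ratio, this gives a $C^k$-approximation of the mode (Corollary 2).
- We determine the exact worst-case ratio, $4^{k-1}$, for the Gaussian kernel on the line (Theorem 3).
- We replace $k!$ by $C^k$ in the comparison of Leja and Fekete points, for every planar set and every positive weight (Theorem 4).
- We prove a $C_{d,\beta}^k$ ratio for all powered exponential kernels with exponent $\beta<2$ (Theorem 6).

## 2 Background

Let $\mathcal X$ be a finite pool of distinct points with scores $q_x>0$. Let $S$ be a strictly positive definite similarity kernel with $S(x,x)=1$, and put $L_{xy}=q_xS(x,y)q_y$. The Gaussian kernel is
$$S(x,y)=\exp\big(-|x-y|^2/2\sigma^2\big).$$
Given a set $P$ of previously selected samples, the conditioned $k$-DPP gives each $k$-set $B\subseteq\mathcal X\setminus P$ probability proportional to $\det L_{P\cup B}$.

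**Conditional Variances.** Let $v(x\mid T)=\det L_{T\cup\{x\}}/\det L_T$ for $x\notin T$, and $v(x\mid T)=0$ for $x\in T$. Write $L$ as the Gram matrix of vectors $\phi(x)$ in a Hilbert space, and put $f[x]=\langle f,\phi(x)\rangle$. Then
$$v(x\mid T)=\max\big\{|f[x]|^2:\ \|f\|\le1,\ f[y]=0\text{ for all }y\in T\big\}.\tag{1}$$
In particular, $v(x\mid T)$ decreases as $T$ grows.

**Greedy Algorithm.** Put $A_m=\{a_1,\dots,a_m\}$. Greedy chooses $a_m$ to maximize $v(\cdot\mid P\cup A_{m-1})$, breaking ties arbitrarily, and returns $A=A_k$. Its *ratio* is $\max_B\det L_{P\cup B}/\det L_{P\cup A}$.

Some assumption on the kernel is needed for a $C^k$ ratio. Take as feature vectors the rows of a $k\times k$ Hadamard matrix and the standard basis vectors lengthened by $1+\tau$. Multiply the $j$th coordinate of every vector by $\tau^j$. For small $\tau$ greedy selects the basis vectors, and its ratio tends to $k^k$ as $\tau\to0$.

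**Exchanges.** Three of our proofs turn a competing batch $B$ into $A$ one point at a time, as is usual for greedy algorithms. Start with $B_1=B$. At step $m$ the set $B_m$ has $k-m+1$ points and is disjoint from $P\cup A_{m-1}$. If $a_m\in B_m$, we delete it from $B_m$, at no cost. Otherwise we choose a point $b\in B_m$ to delete, which replaces $b$ by $a_m$ in $P\cup A_{m-1}\cup B_m$. The total loss is the product of the losses in these replacements.

## 3 Approximating the Mode Greedily

We state the results and outline the arguments here. Complete proofs are in the Appendix.

### 3.1 Gaussian Kernels in Any Dimension

Let $n=\lceil k^{1/d}\rceil$. Cut each side of $[-1,1]^d$ at the points $\cos(\pi j/n)$, $0<j<n$. This gives $n^d$ cells with sides of length at most $\pi/n$. The *crowding* $D(B)$ is the largest number of points of $B$ in one closed cell. For example, a batch whose points are $\Omega(k^{-1/d})$ apart has crowding $O_d(1)$.

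**Theorem 1.** *Let $S$ be Gaussian with $\sigma\ge k^{-1/(4d)}$, and let $P=\emptyset$. For every pool $\mathcal X\subset[-1,1]^d$, all positive scores and every $k$-set $B\subseteq\mathcal X$,*
$$\det L_B\le\big(C_d\,D(B)\big)^k\det L_A,$$
*where $C_d$ depends only on $d$.*

By (1), each greedy choice comes with a function that peaks at $a_m$. This function may be large on all of $B$, which costs a factor $k$ per step. We multiply it by a polynomial concentrated near $a_m$, at the price of a larger norm. To pay that price, we show that Gaussian kernel eigenvalues decay at a definite rate whatever the pool and the scores are.

In a dense pool with equal scores, the mode is not crowded. This gives a guarantee against all batches.

**Corollary 2.** *In the setting of Theorem 1, suppose that every point of the cube is within $c_dk^{-2/d}$ of the pool, for a small constant $c_d>0$. Suppose also that $\max q/\min q\le Q$. Then the ratio of greedy is at most $(C_dQ^2)^k$.*

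### 3.2 The Exact Ratio on the Line

A kernel on $\mathbb R$ is *strictly totally positive* if all its minors with rows and columns in increasing order are positive. The Gaussian kernel has this property [12].

**Theorem 3.** *Let $\mathcal X\subset\mathbb R$, and let $S$ be symmetric and strictly totally positive. For all scores and all $P$, the ratio of greedy is at most $4^{k-1}$. For the Gaussian kernel with any given bandwidth and $P=\emptyset$, the supremum of the ratio over pools and scores equals $4^{k-1}$.*

We exchange $a_m$ for one of its two neighbors in $B_m$. The estimate needed is a kernel version of a lemma of Erdős and Turán [13], which says that two adjacent Lagrange polynomials sum to at least one between their nodes.

### 3.3 Leja and Fekete Points in the Plane

Let $w$ be a positive function on any set $\mathcal X\subseteq\mathbb C$, finite or not. Define
$$V(T)=\prod_{x\in T}w(x)\prod_{\{x,y\}\subseteq T}|x-y|,\qquad w_m(x)=w(x)\prod_{j<m}|x-a_j|.$$

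**Theorem 4.** *There is an absolute constant $C$ with the following property. Let $\eta\ge1$, and let distinct points $a_1,\dots,a_k\in\mathcal X$ satisfy $w_m(x)\le\eta\,w_m(a_m)$ for all $x\in\mathcal X$ and $m\le k$. Then every $k$-set $B\subseteq\mathcal X$ satisfies*
$$V(B)\le(2\eta)^{Ck}\,V(A).$$

Weighted Leja points are the case $\eta=1$. In the plane a single exchange can lose a factor $k$, for instance when $a_1$ is the center of a regular polygon $B$. We show that such steps are rare. A costly step has few later greedy points near it. It also occurs at a place and scale where many points of $B$ are spread out, and a set of $k$ points has few such places and scales.

The theorem applies to the *complex Gaussian kernel*
$$S(z,z')=\exp\big(-(|z|^2+|z'|^2-2z\overline{z'})/2\sigma^2\big).$$
Its modulus is the real Gaussian kernel of the plane, although its larger minors are different.

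**Corollary 5.** *For the complex Gaussian kernel, any pool of diameter at most $R\sigma$, all scores and all $P$, the ratio of greedy is at most $\exp(C(1+R^2)k)$, with $C$ absolute.*

### 3.4 Rougher Kernels

**Theorem 6.** *Let $S(x,y)=\exp(-(|x-y|/\sigma)^\beta)$ on $\mathbb R^d$, with $0<\beta<2$. For all pools, scores, bandwidths and sets $P$, the ratio of greedy is at most $C_{d,\beta}^k$.*

For these kernels, the distance to the nearest selected point determines the conditional variance up to constants. It then suffices to exchange $a_m$ for its nearest point in $B_m$.

## 4 Consequences for Batch Active Learning

The Active DPP-Mode method of [1] recomputes its scores in each round and conditions on all samples already chosen. Theorem 3, Corollary 5 and Theorem 6 allow arbitrary scores and arbitrary $P$. For their kernels, they therefore apply to every uncertainty batch and every exploration batch, however strongly uncertainty is weighted.

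Theorem 1 applies directly to Passive DPP-Mode and to the first active batch. For a later batch, put $K=|P|+k$ and give the points of $P$ scores so large that greedy selects them first. These scores cancel in the ratio. If $\sigma\ge K^{-1/(4d)}$, the loss against $B$ is then at most $(C_dD(P\cup B))^K$, with crowding measured on the grid for $K$ points.

## 5 Discussion

**Summary.** In the settings of Section 3, greedy loses a constant factor per sample, as convex relaxation does. The algorithm itself is unchanged.

**Limitations.** For the real Gaussian kernel with $d\ge2$, we do not obtain $C^k$ against crowded batches. Theorem 1 covers every fixed bandwidth once $k$ is large, but not the choice $\sigma\approx k^{-1/d}$ made in the learning experiments of [1]. Apart from Theorem 3, the constants are not optimized and may give no improvement at small batch sizes.

**Future Work.** The main remaining question is whether $D(B)$ and the bandwidth condition can be removed from Theorem 1. The best constant in Theorem 4 is also open.

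## 6 Appendix

The letters $c$ and $C$ denote positive constants that may change from line to line. They depend only on $d$ in Sections 6.1 and 6.2, only on $d$ and $\beta$ in Section 6.6, and are absolute elsewhere.

### 6.1 Proof of Theorem 1

The case $d=1$ follows from Theorem 3, whose proof is independent. So let $d\ge2$.

Put $v_m=v(a_m\mid A_{m-1})$ and $\lambda=v_k$. The greedy rule gives $v_1\ge\dots\ge v_k$. Let $N_m$ be the vector of least norm with $N_m[a_m]=1$ and $N_m[a_j]=0$ for $j<m$. It lies in the span of $\phi(a_1),\dots,\phi(a_m)$. By (1) and the greedy rule,
$$\|N_m\|^2=1/v_m,\qquad |N_m[x]|\le1\quad\text{for all }x\in\mathcal X.\tag{2}$$

**Reduction to Test Functions**

**Lemma 7.** *Put $\|p\|_*^2=\lambda\|p\|^2+\sum_{b\in B}|p[b]|^2$. Suppose that, for each $m$, we have $p_m[a_m]=1$ and $p_m[a_j]=0$ for $j<m$. Then*
$$\det L_B\le2^k\det L_A\prod_{m=1}^k\|p_m\|_*^2.$$

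*Proof.* Let $\Gamma=L_A-L_{AB}(L_B+\lambda I)^{-1}L_{BA}$. Taking the two Schur complements of the block matrix with diagonal blocks $L_A$ and $L_B+\lambda I$ gives
$$\det(L_B+\lambda I)\det\Gamma=\det L_A\cdot\det\big(L_B-L_{BA}L_A^{-1}L_{AB}+\lambda I\big).$$
The last matrix has diagonal entries $v(b\mid A)+\lambda\le2\lambda$. By Hadamard's inequality, its determinant is at most $(2\lambda)^k$.

By the Woodbury identity, $\Gamma/\lambda$ is the Gram matrix of the functionals $p\mapsto p[a_m]$ with respect to $\|\cdot\|_*$. Applying (1) in this norm gives $\det(\Gamma/\lambda)\ge\prod_m\|p_m\|_*^{-2}$. Finally, $\det L_B\le\det(L_B+\lambda I)$. ∎

By (2), $\|N_m\|_*^2\le k+1$. This proves the theorem for bounded $k$, so we assume that $k$ is large in terms of $d$.

We use the following feature space. It consists of the entire functions $f(z)=\sum_\alpha\hat f_\alpha z^\alpha/\sqrt{\alpha!}$ on $\mathbb C^d$ with $\|f\|^2=\sum_\alpha|\hat f_\alpha|^2<\infty$. This is the Fock space, whose norm is invariant under unitary changes of variables. Take
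$$\phi(x)=q_xe^{-|x|^2/2\sigma^2}e^{x\cdot z/\sigma},\qquad\text{so that}\qquad f[x]=q_xe^{-|x|^2/2\sigma^2}f(x/\sigma).$$
Put $R=\sqrt d/\sigma$ and $\kappa=n\sigma^2$. Then $|x/\sigma|\le R$ on the cube, and the bandwidth condition gives
$$\kappa\ge\sqrt n,\qquad k\le\kappa^{2d},\qquad R^2\le d\sqrt n.$$

**Eigenvalue Decay for Arbitrary Scores**

**Lemma 8.** *Let $\nu_1\ge\dots\ge\nu_k$ be the eigenvalues of $L_A$. There is $C_1=C_1(d)\ge1$ such that, for every integer $s\ge1$ and all indices $i,j$ with $j-i\ge C_1sn^{d-1}$,*
$$\nu_j\le\frac{2R^{2s}}{s!}\,\nu_i.$$

*Proof.* Let $Ef=(f[a])_{a\in A}$, so that $EE^*=L_A$. For a unit vector $u\in\mathbb C^d$, let $\Pi_u$ be the orthogonal projection onto the functions divisible by $(u\cdot z)^s$. In unitary coordinates with $u\cdot z=z_1$, it keeps the monomials with $\alpha_1\ge s$. Hence the map $Zf=(\Pi_uf)/(u\cdot z)^s$ has norm at most $1/\sqrt{s!}$.

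We have $E\Pi_u=\Delta^sEZ$, where $\Delta$ is diagonal with entries $u\cdot a/\sigma$. The $i$th squared singular value of $E\Pi_u$ is therefore at most $R^{2s}\nu_i/s!$.

For a lower bound, average $I-\Pi_u$ over uniformly random $u$. The unitary group acts irreducibly on the homogeneous polynomials of each degree $t$. So the average acts on them as a scalar, equal to the fraction of monomials of degree $t$ with $\alpha_1<s$. This fraction is at most $s(d-1)/(t+d-1)$, a decreasing function of $t$.

There are at least $k$ monomials of degree at most $dn$. The trace of the average on the $k$-dimensional range of $E^*$ is thus at most
$$\sum_{t\le dn}\binom{t+d-1}{d-1}\frac{s(d-1)}{t+d-1}\le\tfrac12C_1sn^{d-1}.$$
Fix $u$ for which the trace of $I-\Pi_u$ on this range obeys the same bound. The range then has a subspace of codimension at most $C_1sn^{d-1}$ on which $\|\Pi_uf\|^2\ge\|f\|^2/2$.

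Intersect the preimage of this subspace under $E^*$ with the span of the top $j$ eigenvectors of $L_A$. The intersection has dimension at least $i$, and its vectors satisfy $\|\Pi_uE^*y\|^2\ge\nu_j\|y\|^2/2$. So the $i$th squared singular value of $E\Pi_u$ is at least $\nu_j/2$. ∎

We transfer this decay to the numbers $v_m$. The conditional covariance matrix of $A$ given $A_{m-1}$ differs from $L_A$ by a matrix of rank $m-1$, and its trace is at most $kv_m$. Hence $kv_m\ge\nu_m$.

Since $\prod v_m=\prod\nu_m$, the nonnegative numbers $\log(kv_m/\nu_m)$ sum to $k\log k$. Some index $m_0\ge k-k/\sqrt n$ therefore satisfies
$$\lambda\le v_{m_0}\le k^{\sqrt n-1}\nu_{m_0}.$$

Call $m$ *early* if $k-m\ge4C_1n^{d-1/4}$. For an early index put $s=\lfloor(k-m)/(2C_1n^{d-1})\rfloor$. Then $n^{3/4}\le s\le n$ and $m_0-m\ge C_1sn^{d-1}$. Also $s\sigma^2\ge\sqrt\kappa$. Lemma 8 gives, for large $k$,
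$$\frac{v_m}{\lambda}\ \ge\ k^{-\sqrt n}\,\frac{s!}{2R^{2s}}\ \ge\ \frac{k^{-\sqrt n}}2\Big(\frac{\sqrt\kappa}{ed}\Big)^s\ \ge\ \kappa^{s/4}\ \ge\ \kappa^{c\,n(k-m)/k}.\tag{3}$$

**The Cost of a Polynomial Multiplier**

**Lemma 9.** *Let $g$ have degree less than $s\le n$ in each variable, with $|g|\le2^d$ on the cube. Then $\|g(\sigma z)N_m(z)\|\le\kappa^{Cs}\|N_m\|$.*

*Proof.* The function $f=N_m$ is a linear combination of $m\le k$ exponentials $e^{a\cdot z/\sigma}$. Fix $\alpha'=(\alpha_2,\dots,\alpha_d)$. The sequence $f_j=\sqrt{j!}\,\hat f_{(j,\alpha')}$ satisfies a linear recurrence of order $m$ whose roots have modulus at most $R$. So $|f_j|\le\sum_{t=1}^m(kR)^t|f_{j-t}|$ for $j\ge m$.

By induction, $|f_j|/(2kR)^j$ is largest at some index $i<m$. For $j\ge k^4$ this gives
$$|\hat f_{(j,\alpha')}|^2\le\frac{(2kR)^{2(j-i)}}{(j-i)!}\,|\hat f_{(i,\alpha')}|^2\le2^{-j}|\hat f_{(i,\alpha')}|^2.$$
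Summing over $\alpha'$, the monomials with $\alpha_1=j$ carry at most $2^{-j}\|f\|^2$ of the squared norm. The same holds in every coordinate. Hence, for a multi-index $\gamma$ with $1\le|\gamma|\le k$,
$$\|z^\gamma f\|^2\le\sum_\alpha(\|\alpha\|_\infty+|\gamma|)^{|\gamma|}|\hat f_\alpha|^2\le k^{5|\gamma|}\|f\|^2.$$

Expanding $g$ in Chebyshev polynomials shows that its monomial coefficients have absolute sum at most $C^s$. Its monomials have degree at most $ds\le k$. Since $\sigma\le\sqrt\kappa$ and $k\le\kappa^{2d}$, the claim follows. ∎

**Completing the Proof**

For an early index $m$, let $s_m=\lfloor c'n(k-m)/k\rfloor$, with $c'>0$ a small constant. For large $k$ we have $1\le s_m\le n$. Let
$$F(t)=\Big(\frac{\sin(s_mt/2)}{s_m\sin(t/2)}\Big)^2$$
be the Fejér kernel, normalized so that $F(0)=1$. Write $x_i=\cos\theta_i$ and $(a_m)_i=\cos\psi_i$, with angles in $[0,\pi]$, and define
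$$g(x)=\prod_{i=1}^d\frac{F(\theta_i-\psi_i)+F(\theta_i+\psi_i)}{1+F(2\psi_i)}.$$
Each factor is even in $\theta_i$, so $g$ is a polynomial of degree less than $s_m$ in each $x_i$. It satisfies $g(a_m)=1$ and $0\le g\le2^d$ on the cube, and
$$g(x)\le C\prod_i(1+s_m|\theta_i-\psi_i|)^{-2}.$$
In angle coordinates the cells are cubes of side $\pi/n$. Summing over them gives $\sum_{b\in B}g(b)^2\le CD(B)(n/s_m)^d$.

Take $p_m(z)=g(\sigma z)N_m(z)$, so that $p_m[x]=g(x)N_m[x]$. If $c'$ is small enough, Lemma 9 and (3) give $\lambda\|p_m\|^2\le1$. Together with (2), this yields
$$\|p_m\|_*^2\le CD(B)\Big(\frac k{k-m}\Big)^d.$$
The product of $k/(k-m)$ over the early indices is at most $k^k/k!\le e^k$.

For the remaining $O(k^{1-1/(4d)})$ indices take $p_m=N_m$. Each contributes at most $k+1$, so together they contribute at most $C^k$. Lemma 7 now proves Theorem 1. ∎

### 6.2 Proof of Corollary 2

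Let $B^*$ maximize $\det S_B$ over the $k$-subsets of the pool. Every batch satisfies $\det L_B\le Q^{2k}\det L_{B^*}$. It therefore suffices to show $D(B^*)\le C$, and we may assume that $k$ is large. We adapt the standard separation argument for Fekete points [14], using unit scores throughout.

By Bernstein's inequality, a polynomial $p$ of degree at most $Cn$ has gradient at most $Cn\sup|p|$ in angle coordinates. Here the supremum is over the cube. In these coordinates the pool is $(C\sqrt{c_d}/n)$-dense. For small $c_d$, it follows that
$$\sup|p|\le2\max_{\mathcal X}|p|.\tag{4}$$

Fix $b\in B^*$ and put $T=B^*\setminus\{b\}$. By optimality, $b$ maximizes $v(\cdot\mid T)$ on the pool. Since $n^d>|T|$, some polynomial $p$ of degree less than $n$ in each variable vanishes on $T$ and has $\sup|p|=1$.

The function $p(\sigma z)$ has Fock norm at most $\kappa^{Cn}$, and $e^{-|x|^2/2\sigma^2}\ge e^{-Cn}$ on the cube. So (1) and (4) give $v(b\mid T)\ge\kappa^{-Cn}$. As in (2), there is then an $f$ with $\|f\|\le\kappa^{Cn}$ such that
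$$u(x)=e^{-\sum_ix_i^2/2\sigma^2}f(x/\sigma)$$
equals $1$ at $b$, vanishes on $T$, and has modulus at most $1$ on the pool.

The function $u$ is entire and satisfies $|u(x)|\le\|f\|e^{|x|^2/\sigma^2}$. This is at most $\kappa^{Cn}$ on the complex ball $|x|\le\sqrt\kappa$. By Cauchy's estimate, the homogeneous part of $u$ of degree $j$ is at most $\kappa^{Cn}(d/\kappa)^{j/2}$ on the cube. Hence a Taylor polynomial of degree $Cn$ is within $1/4$ of $u$ there.

By (4), this polynomial is bounded by $5/2$ on the cube. It changes by at least $1/2$ between $b$ and each point of $T$. By Bernstein's inequality, the points of $B^*$ are therefore $c/n$ apart in angle coordinates. Thus $D(B^*)\le C$. ∎

### 6.3 Proof of Theorem 3

**Lemma 10.** *Let $\Sigma$ be a symmetric, strictly totally positive matrix of order at least two, with unit diagonal. Let $J=\Sigma^{-1}$. For each $i$ there is $j\in\{i-1,i+1\}$ with $J_{jj}\ge J_{ii}/4$.*

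*Proof.* We first show that
$$(-1)^{i-t}\sum_{j\le t}\Sigma_{ij}J_{ji}\ge0\qquad\text{for }1\le t<i.\tag{5}$$
Inequalities of this kind for partial Laplace expansions appear in [15]. We include a proof.

Write $\Sigma=\Lambda\Lambda^\top$ with $\Lambda$ the lower triangular Cholesky factor. All minors of $\Lambda$ are nonnegative [16]. Let $z=Je_i$ and $y=\Lambda^\top z=\Lambda^{-1}e_i$. Then $y_j=0$ for $j<i$, and $(-1)^{i+j}y_j\ge0$ by Cramer's rule.

Split vectors and matrices into two blocks after index $t$. From $\Lambda^\top z=y$ we get
$$\omega:=\Lambda_{11}^\top z^{(1)}=-(\Lambda_{22}^{-1}\Lambda_{21})^\top y^{(2)}.$$
By Cramer's rule again, the row of $\Lambda_{22}^{-1}\Lambda_{21}$ indexed by $j>t$ has weak sign $(-1)^{j-t-1}$. So every entry of $\omega$ has weak sign $(-1)^{i-t}$. The sum in (5) equals $\sum_{l\le t}\Lambda_{il}\omega_l$, which proves (5).

By (5), the terms with $j\le i-2$ in $\sum_j\Sigma_{ij}J_{ji}=1$ have nonnegative sum. Reversing the order of the indices gives the same for $j\ge i+2$. Since $0<\Sigma_{ij}\le1$, some neighbor $j$ of $i$ has $|J_{ij}|\ge(J_{ii}-1)/2\ge0$.

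Finally, $J_{jj}-J_{ij}^2/J_{ii}$ is a diagonal entry of the inverse of the matrix obtained from $\Sigma$ by deleting row and column $i$. It is therefore at least $1$, and
$$J_{jj}\ge1+\frac{(J_{ii}-1)^2}{4J_{ii}}\ge\frac{J_{ii}}4.\qquad∎$$

**The Upper Bound**

Consider step $m$ of the exchange, with $T=P\cup A_{m-1}$ and $a=a_m\notin B_m$. In the Schur complement of $L_T$, multiply row and column $x$ by $(-1)^{|\{t\in T:\,t>x\}|}$. Every minor then equals an ordered minor of $L$ divided by $\det L_T$, and so is positive.

Scale this matrix to unit diagonal and call it $\Sigma$. For $U$ disjoint from $T$,
$$\det L_{T\cup U}=\det L_T\cdot\det\Sigma_U\prod_{x\in U}v(x\mid T).$$
Lemma 10, applied to $\Sigma_{B_m\cup\{a\}}$, gives a point $b\in B_m$ with
$$\det\Sigma_{(B_m\setminus\{b\})\cup\{a\}}\ge\tfrac14\det\Sigma_{B_m}.$$
Since $v(a\mid T)\ge v(b\mid T)$, this exchange loses at most a factor $4$. The last exchange loses nothing, so the ratio is at most $4^{k-1}$.

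**A Matching Example**

We first build an example for the function $V$ of Section 3.3. Let $H>2$. For $1\le j<k$ put $a_j=H^j/2$ and $b_j=H^j$, and put $a_k=0$. Let $M_m=\prod_{j<m}a_j$. Define $w(0)=1$ and
$$w(x)=M_l\Big/\prod_{j<l}|x-a_j|\qquad\text{for }x\in\{a_l,b_l\},\ l<k.$$

For such $x$ we have $|x-a_j|\ge a_j$ when $j<l$. We also have $|b_l-a_j|\le a_j$ when $l\le j<k$. It follows that $w_m\le M_m=w_m(a_m)$ on the whole pool. So $a_1,\dots,a_k$ is a Leja sequence, and $V(A)=\prod_mM_m$. For $B=\{0,b_1,\dots,b_{k-1}\}$,
$$\frac{V(B)}{V(A)}=2^{k-1}\prod_{j<l<k}\frac{b_l-b_j}{b_l-a_j}\longrightarrow2^{k-1}\qquad\text{as }H\to\infty.$$
Multiplying $w(a_m)$ by $(1+\tau)^{k+1-m}$ makes every choice strict. The effect on the ratio vanishes as $\tau\to0$.

Now use these weights as scores and shrink the pool by a factor $\varepsilon$. The Cauchy–Binet formula applied to the series for $e^{xy/\sigma^2}$ (see also [5]) gives, for $|T|=t$,
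$$\det L_T=\gamma_t\,\varepsilon^{t(t-1)}\big(V(T)^2+o(1)\big),$$
where $\gamma_t>0$ depends only on $t$ and $\sigma$. For small $\varepsilon$, greedy therefore selects $A$. Its ratio can be made arbitrarily close to $4^{k-1}$. ∎

### 6.4 Proof of Theorem 4

We run the exchange. At a step with $a_m\notin B_m$, define
$$c_b=\prod_{b'\in B_m\setminus\{b\}}\frac{a_m-b'}{b-b'},\qquad h_b=\frac{\eta\,w_m(a_m)}{w_m(b)}\ge1,\qquad G_m=\max_{b\in B_m}h_b|c_b|.$$
Delete a point attaining this maximum. This multiplies $V$ by $G_m/\eta$. Call the step *lossy* if $G_m\le1$. Then
$$\log\frac{V(B)}{V(A)}\le k\log\eta+\sum_{m\text{ lossy}}\log\frac1{G_m}.\tag{6}$$

For a lossy step, let $r_m=\operatorname{dist}(a_m,B_m)$ and
$$\mu_m=\max_{\ell\ge1}\ \ell^{-5/2}\,\big|\{b\in B_m:|b-a_m|\le\ell r_m\}\big|\ \ge1.$$
Let $\ell_m$ attain this maximum, and put $s_m=\mu_m\ell_m^{5/2}$.

**The Structure of a Lossy Step**

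**Lemma 11.** *There is an absolute constant $\theta>0$ such that every lossy step has the following properties.*

*(a) $G_m\ge c/\mu_m^2$.*

*(b) At most $C\log(2\eta\mu_m)$ of the points $a_m,\dots,a_k$ lie within $r_m/8$ of $a_m$.*

*(c) If $\mu_m\ge8$, there is a set $T_m\subseteq B$ of at least $3s_m/4$ points, all within $\ell_mr_m$ of $a_m$. Each of them is farther than $\theta\ell_mr_m$ from at least $s_m/2$ points of $T_m$.*

*Proof.* Translate and scale so that $a_m=0$ and $r_m=1$, and drop the index $m$ from $G,\mu,\ell,s$. Sums and products over $b$ run over $B_m$. Note that $|c_b|\le G\le1$. Summing over dyadic annuli gives, for $t\ge1$,
$$\sum_b\min\big\{(t/|b|)^2,(t/|b|)^3\big\}\le C\mu t^{5/2}.\tag{7}$$
In particular, $\sum_b|b|^{-3}\le C\mu$.

Consider the rational function
$$f(z)=\prod_b\frac1{1-z/b}=\sum_b\frac{c_b}{1-z/b},$$
which has no zeros. Let $p$ be its Taylor polynomial of degree two at $0$. Then $p(0)=1$ and
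$$f(z)-p(z)=\sum_b\frac{c_b\,(z/b)^3}{1-z/b}.\tag{8}$$

*Proof of (a).* At most $32\mu$ points $b$ have $|b|\le4$. Choose a radius in $[2,3]$ that differs by at least $1/(200\mu)$ from their moduli, and by at least $1/10$ from the moduli of the zeros of $p$. On the circle of this radius, $|p|\ge31^{-2}$, while (8) gives $|f-p|\le CG\mu^2$.

On this circle the winding number of $f$ is negative and that of $p$ is nonnegative. By Rouché's theorem, $|f-p|\ge|p|$ at some point of the circle. This proves (a).

*Bounds near the origin.* By (8), $|f-p|\le C\mu$ on $|z|\le1/2$. Write $p(z)=(1-\alpha z)(1-\beta z)$ with $|\alpha|\ge|\beta|$.

Suppose that $|\alpha|\ge8$. One of the radii $\rho\in\{1/4,1/2\}$ satisfies $\big|1-|\beta|\rho\big|\ge(1+|\beta|)/11$. On that circle, $|p|\ge|\alpha|(1+|\beta|)/88$. The polynomial $p$ has a zero inside the circle, while $f$ has neither zeros nor poles there. Rouché's theorem forces $|\alpha|(1+|\beta|)\le C\mu$. The same bound is trivial if $|\alpha|<8$.

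Hence $|f|\le M:=C\mu$ on $|z|\le1/2$, where we take $M\ge2$. The function $\log(M/|f|)$ is nonnegative and harmonic there, and it equals $\log M$ at $0$. Harnack's inequality gives
$$|f(z)|\ge M^{-2}\qquad\text{for }|z|\le1/4.\tag{9}$$
The Borel–Carathéodory inequality applied to $\log f$ gives
$$\Big|\sum_bb^{-1}\Big|+\Big|\sum_bb^{-2}\Big|\le C\log M\le C\mu.\tag{10}$$

*Proof of (b).* Suppose that $t+1$ of the points $a_m,\dots,a_k$ lie in $|z|\le1/8$, and let $a_l$ be the last of them. We may assume $t\ge3$. Put $Q(z)=\prod_{m\le j<l}(z-a_j)$. The hypothesis at times $l$ and $m$ gives
$$w_m(b)|Q(b)|\le\eta\,w_m(a_l)|Q(a_l)|\le\eta^2w_m(a_m)|Q(a_l)|.$$
Since $h_b|c_b|\le1$, it follows that $|c_bQ(b)|\le\eta|Q(a_l)|$.

Factor $Q=Q_1Q_2$, where $Q_1$ is monic and has the $t$ zeros that lie in the disc. Then $|Q_1(a_l)|\le4^{-t}$ and $|Q_1(b)|\ge(7|b|/8)^t$. Because $\deg Q_2\le k-m<|B_m|$, partial fractions give
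$$Q_2(z)f(z)=\sum_b\frac{c_bQ_2(b)}{1-z/b}.$$
Evaluating at $a_l$,
$$|f(a_l)|\le\frac{8\eta}7\sum_b\frac{|Q_1(a_l)|}{|Q_1(b)|}\le C\eta\mu\,(2/7)^t.$$
Comparing with (9) yields $t\le C\log(2\eta\mu)$.

*Proof of (c).* Let $T_m=\{b\in B_m:\ell/2<|b|\le\ell\}$. By the choice of $\ell$, we have $|T_m|\ge(1-2^{-5/2})s\ge3s/4$. Fix $b_0\in T_m$, and let $\nu$ be the number of other points of $T_m$ within $\theta\ell$ of it, where $\theta\le1/4$.

We use the Weierstrass factor $W(u)=(1-u)e^{u+u^2/2}$. From the definition of $c_{b_0}$,
$$0\le-\log|c_{b_0}|=\sum_{b\ne b_0}\log|W(b_0/b)|-\operatorname{Re}\Big(b_0\sum_bb^{-1}+\frac{b_0^2}2\sum_bb^{-2}\Big)+\frac32.$$
For all $u$ we have $\log|W(u)|\le C\min\{|u|^2,|u|^3\}$. If $|1-u|\le2\theta$, the same bound holds with $\log(2\theta)$ added to its right side. This applies to $u=b_0/b$ for each of the $\nu$ nearby points.

By (7) and (10), we get $0\le Cs+\nu\log(2\theta)$. For a small absolute $\theta$, this gives $\nu\le s/8$. Since $s\ge8$, at least $3s/4-s/8-1\ge s/2$ points of $T_m$ are farther than $\theta\ell$ from $b_0$. ∎

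**Counting the Lossy Steps**

We need a standard packing fact, of the kind behind well-separated pair decompositions [17]. Order a finite set $Y\subset\mathbb C$ so that each point is as far as possible from its predecessors. Let $\rho(y)$ be the distance from $y$ to its predecessors, with $\rho=\infty$ for the first point.

Suppose that $u,u'\in Y$ are at distance $\delta>0$. Then some $y\in Y$ within $\delta/4$ of $u$ or $u'$ satisfies
$$\delta/4\le\rho(y)\le3\delta/2.\tag{11}$$
Indeed, the points with $\rho\ge\delta/4$ form an initial segment of the order, and every point of $Y$ is within $\delta/4$ of this segment. Choose points of the segment near $u$ and near $u'$. They are distinct, and the later one satisfies (11).

For $i\ge3$ and $j\ge0$, let $\mathcal M_{ij}$ be the set of lossy steps with $2^i\le\mu_m<2^{i+1}$ and $2^j\le\ell_m<2^{j+1}$. These steps have $s_m\ge s_0:=2^{i+5j/2}$. Let $Y$ be the union of two independent random subsets of $B$, each of which includes every point independently with probability $1/s_0$.

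Fix $m\in\mathcal M_{ij}$. By Lemma 11(c), with probability at least $(1-e^{-3/4})(1-e^{-1/2})$ the set $Y$ contains two points of $T_m$ whose distance lies between $\theta\ell_mr_m$ and $2\ell_mr_m$. When this happens, assign $m$ to a point $y$ given by (11). Then
$$r_m\ge c\,2^{-j}\rho(y),\qquad|a_m-y|\le C\rho(y).$$

For a fixed $y$, cover the disc of radius $C\rho(y)$ about $y$ by $C4^j$ sets of diameter at most $c\,2^{-j}\rho(y)/8$. In each set, apply Lemma 11(b) to the earliest step assigned to $y$ whose point lies there. This shows that at most $C4^j(i+\log\eta)$ steps are assigned to $y$.

Since $\mathbb E|Y|\le2k/s_0$, taking expectations gives
$$|\mathcal M_{ij}|\le C\,2^{-i-j/2}(i+\log\eta)\,k.$$
By Lemma 11(a), a step in $\mathcal M_{ij}$ has $\log(1/G_m)\le Ci$, and a lossy step with $\mu_m<8$ has $\log(1/G_m)\le C$. The sum in (6) is therefore at most
$$Ck+Ck\sum_{i,j}i\,(i+\log\eta)\,2^{-i-j/2}\le Ck\log(2\eta).$$
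This proves Theorem 4. ∎

### 6.5 Proof of Corollary 5

Scale so that $\sigma=1$. For $T\subseteq\mathcal X$ with $|T|=t$, let $Q_T(z)=\prod_{a\in T}(z-a)$. We claim that, uniformly in $T$ and $x\in\mathcal X$,
$$v(x\mid T)=e^{O(1+R^2)}\,q_x^2\,|Q_T(x)|^2/t!,\tag{12}$$
where the error factor is bounded on both sides. This is clear for $t=0$.

A translation changes $S$ by a diagonal unitary conjugation. We may therefore assume that $T$ has centroid $0$, so that the pool lies in $|z|\le R$. The Fock norm is $\|f\|^2=\pi^{-1}\int|f|^2e^{-|z|^2}$, and (1) gives
$$v(x\mid T)=q_x^2e^{-|x|^2}|Q_T(x)|^2\sup_{g\text{ entire}}\frac{|g(x)|^2}{\|Q_Tg\|^2}.$$

For the lower bound take $g=1$. The AM–GM inequality gives $|Q_T(z)|^2\le(|z|^2+R^2)^t$, and so $\|Q_T\|^2\le e^{R^2}t!$.

For the upper bound consider $|z|^2\ge t+4R^2$. Because the centroid is $0$,
$$\log|Q_T(z)/z^t|\ge-\sum_{a\in T}|a/z|^2\ge-R^2.$$
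On each circle about $0$ in this region, the mean of $|g|^2$ is at least $\frac34|g(x)|^2$. Hence
$$\|Q_Tg\|^2\ge\tfrac34e^{-2R^2}|g(x)|^2\int_{t+4R^2}^\infty y^te^{-y}\,dy\ge c\,e^{-6R^2}\,t!\,|g(x)|^2.$$
This proves (12).

Put $w(x)=q_x|Q_P(x)|$ on $\mathcal X\setminus P$. By (12), the greedy sequence satisfies the hypothesis of Theorem 4 with $\eta=e^{C(1+R^2)}$. Multiplying (12) along a $k$-set $U$ shows that $\det L_{P\cup U}$ equals $V(U)^2e^{O((1+R^2)k)}$ times a factor independent of $U$. Theorem 4 completes the proof. ∎

### 6.6 Proof of Theorem 6

Scale so that $\sigma=1$. Use the metric $\delta(x,y)=\min\{1,|x-y|\}$, with $\delta(x,\emptyset)=1$. We need the estimate known as strong local nondeterminism [18]:
$$c\,q_x^2\,\delta(x,T)^\beta\le v(x\mid T)\le2q_x^2\,\delta(x,T)^\beta.\tag{13}$$

The upper bound follows by conditioning only on the nearest point of $T$. For the lower bound, the spectral density of $S$ is an isotropic stable density, which is at least $c(1+|\xi|)^{-d-\beta}$ [19]. A smooth bump $f$ of height $1$ and radius $r\le1$ therefore has squared norm at most
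$$C\int|\hat f(\xi)|^2(1+|\xi|)^{d+\beta}\,d\xi\le Cr^{-\beta}$$
in the reproducing kernel space of $S$. Center the bump at $x$, take $r=\delta(x,T)$, and apply (1).

Now consider step $m$ of the exchange, with $T=P\cup A_{m-1}$ and $a=a_m\notin B_m$. Let $b$ be a point of $B_m$ nearest to $a$, and put $U=T\cup(B_m\setminus\{b\})$. Replacing $b$ by $a$ multiplies the determinant by $v(a\mid U)/v(b\mid U)$. Put $r=\delta(a,T)$ and $r'=\delta(a,B_m\setminus\{b\})$.

If $r'\ge r/2$, then (13) and the greedy rule give
$$v(a\mid U)\ge c\,v(a\mid T)\ge c\,v(b\mid T)\ge c\,v(b\mid U).$$

If $r'<r/2$, then $\delta(a,b)\le r'$, and so $\delta(b,T)\ge r/2$. The inequality $v(b\mid T)\le v(a\mid T)$ and (13) give $q_b^2\le Cq_a^2$. Also $\delta(a,U)=r'$ and $\delta(b,U)\le2r'$. By (13), we again have $v(a\mid U)\ge c\,v(b\mid U)$.

Each exchange thus loses at most a factor $C_{d,\beta}$, which proves the theorem. ∎
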